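# The Six Horizon Exponents of a Fixed Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of one fixed finite Markov decision process (MDP) grows with the effective horizon $L=1/(1-\gamma)$. The learner has a generative model and must return an $\varepsilon$-optimal policy on every MDP, but is charged only for the samples it draws on the given one. The minimax dependence on $L$ is cubic, and Zurek and Chen showed that a quadratic dependence suffices for each fixed instance. We determine the exact dependence. When rewards are observed with noise, the complexity of every finite MDP is of order $L^\alpha$ for some
$$\alpha\in\left\{0,\ \tfrac23,\ \tfrac45,\ 1,\ \tfrac43,\ 2\right\}.$$
All six values occur. The exponent is given by an explicit criterion on the gain-optimal policies, it does not depend on $\varepsilon$, and one algorithm attains it on all instances without prior knowledge or logarithmic loss. Weakly communicating MDPs have exponent $0$, $2/3$ or $2$. For any transition graph, almost every MDP has exponent $0$ if its optimal gain is constant and $1$ otherwise. With known rewards, the only superlinear rates are $L^{4/3}$ and $L^2$, and every MDP with nonconstant optimal gain has exponent $1$, $4/3$ or $2$.

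## 1 Introduction

In reinforcement learning the discount factor $\gamma$ is often a design choice. The environment stays the same while $\gamma$ is raised toward one, for instance to approximate the average reward. It is therefore natural to ask what a longer horizon $L=1/(1-\gamma)$ costs on a *fixed* MDP.

Under a generative model [8], the minimax sample complexity grows as $L^3$ [3, 10], but the hard instances change with $\gamma$. Zurek and Chen [16] showed that a fixed MDP with $S$ states and $A$ actions needs only $\widetilde O(SA(\mathsf B+\mathsf H)L^2/\varepsilon^2)$ samples, where $\mathsf H$ is its optimal bias span and $\mathsf B$ its transient time. Their matching lower bound is again a worst case over kernels chosen together with $\gamma$. This leaves two questions. Which fixed MDPs really need $L^2$ samples, and which other growth rates are possible?

To make these questions precise we use the standard notion of instance complexity. An algorithm must be correct on all MDPs and decide for itself when to stop, and we count its samples on the MDP of interest.

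**Our contributions.** For noisy rewards we answer both questions completely. Theorem 1 shows that every finite MDP has one of six horizon exponents, namely $0$ or $4/j$ with $j\in\{2,\dots,6\}$, and says which. It needs no assumption of communication, mixing, or uniqueness of the optimal policy. The lower bounds allow adaptive sampling and randomized stationary output policies. As consequences, we classify weakly communicating MDPs (Corollary 2) and show that the quadratic rate is exceptional (Corollary 3). We also find the order of the characteristic time of exact policy identification when the bias-optimal policy is unique (Corollary 4).

For known rewards, the convention of [16], Theorem 5 classifies all MDPs with nonconstant optimal gain and all MDPs whose complexity is superlinear. We do not classify the remaining known-reward instances. Proposition 6 shows that they include an additional exponent.

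The fractional exponents come from two resolutions of the data. After $n$ samples, rewards and observed transition probabilities are known to within $n^{-1/2}$, while a transition that has never been seen may still have probability $1/n$. We show that only a few products of these two errors can dominate the loss of a policy.

### 1.1 Comparison with related work on worst-case complexity

Table 1 lists the known dependence on the horizon.

| Result | Dependence on $L$ | Reference | Comments |
|---|---|---|---|
| Minimax | $L^3$ | [3, 10, 17] | kernel depends on $\gamma$ |
| Span-based | $L^2$ | [16] | upper bound for each fixed MDP |
| Gap- and variance-based | at least $L^2$ | [15, 1] | instance-dependent upper bounds |
| Classification | $1,\,L^{2/3},\,L^{4/5},\,L,\,L^{4/3},\,L^2$ | Theorem 1 | tight for each MDP, noisy rewards |
| Classification | $L,\,L^{4/3},\,L^2$ | Theorem 5 | tight for nonconstant gain, known rewards |

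**Table 1:** Horizon dependence of the sample complexity under a generative model. Logarithms are omitted from earlier bounds.

The logarithmic factors in the minimax bound, and in the span-based bound for weakly communicating MDPs, were recently sharpened in [17]. The powers of $L$ are unchanged there. These results are explicit in all parameters, whereas our constants depend on the instance and on $\varepsilon$. What we improve, and determine exactly, is the dependence on the horizon.

### 1.2 Comparison with related work on instance-dependent complexity

The closest work is that of Al Marjani and Proutiere [1]. They lower-bound the complexity of exact identification by a characteristic time, defined by a nonconvex program, and give a tractable upper bound on that time. Their upper bound is always at least of order $L^2$. It also contains an $L^{4/3}$ term, which enters as an addition to the quadratic one. The earlier algorithm of Zanette et al. [15] begins with order $L^2$ samples per state-action pair.

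Khamaru et al. [9] characterize the local minimax error of value estimation for sample sizes above $L^2$. They obtain a continuum of horizon exponents from kernels that depend on $\gamma$. Boone and Tuynman [4] characterize the communicating MDPs on which identification of an undiscounted optimal policy can stop in finite time. Corollary 2 is a quantitative, discounted counterpart of their dichotomy.

Several of our tools are borrowed. Hiding a rare transition is a familiar lower-bound device [16, 14, 4], and our change of measure is standard [7]. The distinction between regular and singular perturbations of a Markov chain is classical [12, 2]. Solan [13] used forest formulas to bound perturbations of values uniformly in the discount. The aim of finding a finite list of rates for fixed instances is in the spirit of universal learning [5].

## 2 Problem setup and preliminaries

Fix a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A\ge2$ actions, all available in every state. A *model* is a pair $M=(P,r)$, where $P$ is an $SA\times S$ transition matrix with rows $P_{sa}$ and $r\in\mathbb R^{SA}$. Policies are stationary and may be randomized. A policy $\pi$ induces a transition matrix $P_\pi$, with Cesàro limit $P_\pi^\infty$, and a reward vector $r_\pi$. We write $\|\cdot\|$ for the largest absolute entry, $\mathrm{sp}(v)=\max v-\min v$, and $e_s$ for a coordinate vector.

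**Discounted reward criterion.** Let $G^\pi_M(s;s',a)$ be the expected discounted number of visits to $(s',a)$ from $s$. The value of $\pi$ is $V^\pi_M=G^\pi_Mr$, and the optimal value is $V_M^\star$. The *loss* of $\pi$ is $\ell_M(\pi)=\|V^\star_M-V^\pi_M\|$, and $\pi$ is $\varepsilon$-optimal if $\ell_M(\pi)\le\varepsilon$.

**Average-reward criterion.** For deterministic $\pi$, the long-run state-action frequencies are
$$F^\pi(s;s',a)=P_\pi^\infty(s,s')\,\mathbb I\{a=\pi(s')\}.$$
The gain of $\pi$ is $\rho^\pi=F^\pi r$, and $h^\pi$ is its bias. Fix a deterministic Blackwell-optimal policy $\pi^\star$, meaning one that is optimal for all large $L$. Denote its gain by $\rho^\star$, its bias by $h^\star$, and its recurrent classes by $\mathcal R_1,\dots,\mathcal R_k$. Let $\Pi_\rho$ be the set of deterministic policies with gain $\rho^\star$, and put
$$\Delta(s,a)=\rho^\star(s)+h^\star(s)-r(s,a)-P_{sa}h^\star .$$
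We use the following standard facts [11, Chapters 8–10]. Always $P_{sa}\rho^\star\le\rho^\star(s)$, and $\Delta(s,a)\ge0$ whenever equality holds. Both relations are equalities for $a=\pi^\star(s)$. Finally, $h^\pi\le h^\star$ for $\pi\in\Pi_\rho$.

**Instance complexity.** A query $(s,a)$ returns a fresh sample from $P_{sa}$. With *noisy rewards* it also returns $r(s,a)$ plus independent standard Gaussian noise. With *known rewards*, $r$ is given and only models with this reward vector are considered. The support of $P$ is unknown in both cases.

An algorithm is $(\varepsilon,\delta)$-PAC if, on every model, it stops after an almost surely finite number $\tau$ of adaptive queries and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Let $N(M,L,\varepsilon,\delta)$ be the infimum of $\mathbb E_M[\tau]$ over such algorithms.

We say that $M$ has *horizon exponent* $\alpha$ if for every $\varepsilon>0$ there are $c,C,L_0>0$ such that
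$$cL^\alpha\log\tfrac1\delta\ \le\ N(M,L,\varepsilon,\delta)\ \le\ CL^\alpha\log\tfrac1\delta\qquad\text{for all }L\ge L_0,\ \delta\in(0,\tfrac14].$$
For $\alpha=0$ we require only the upper bound.

**Complexity parameters.** A perturbation $X=(\dot P,\dot r)$ is *regular* if $\dot P$ has zero row sums and vanishes wherever $P$ does. With known rewards we also require $\dot r=0$. For small $X$, the model $M+X$ has the same transition graph as $M$, and its frequencies $F_X^\pi$ and gains $\rho_X^\pi$ are analytic in $X$.

A finite family of such functions has *order* $0$ if one of them is nonzero at $X=0$. It has order $1$ if all vanish at $0$ but one has a nonzero derivative there, and order $2$ otherwise. A family of order $j$ is $O(\|X\|^j)$. We define
$$\begin{aligned}
\mathsf g&=\text{order of }\{\rho_X^\pi-\rho_X^{\pi^\star}:\pi\in\Pi_\rho\},\\
\mathsf f&=\text{order of }\{F_X^\pi-F_X^{\pi^\star}:\pi\in\Pi_\rho\},\\
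\mathsf v&=\text{order of }\{\rho_X^{\pi^\star}(s)-\rho_X^{\pi^\star}(s'):s,s'\in\mathcal S\}.
\end{aligned}$$
Thus $\mathsf g$ and $\mathsf f$ measure how closely the gain-optimal policies agree in gain and in frequencies, and $\mathsf v$ measures the variation of the gain across states. Always $\mathsf g\ge1$, and $\mathsf f=2$ implies $\mathsf g=2$. Also $\mathsf v=0$ exactly when $\rho^\star$ is nonconstant.

When $\rho^\star$ is constant, a *tie* is a state with at least two actions satisfying $\Delta=0$. A tie is *sheltered* if some class $\mathcal R_j$ cannot be reached from it under $\pi^\star$.

## 3 Main results for noisy rewards

Our upper bounds use a generic confidence-set stopping rule, for which we claim no computational efficiency. Let
$$\mathrm{dist}(M,M')=\max\left\{\|\sqrt P-\sqrt{P'}\|,\ \tfrac12\|r-r'\|\right\},$$
with entrywise square roots. Let $\widehat M_n$ be the empirical model from $n$ samples per pair. Put $D=2SA(S+1)$ and $\mathcal E=\{0,\frac23,\frac45,1,\frac43,2\}$.

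> **Algorithm 1: Certification at power-law checkpoints**
>
> **Input:** $L,\varepsilon,\delta$.
>
> 1. For each $\alpha\in\mathcal E$ and $j\ge1$, form a checkpoint with sample size $n_{\alpha,j}=2^j\lceil L^\alpha\rceil$ and radius $w_{\alpha,j}=\sqrt{\log(2|\mathcal E|Dj^2/\delta)/n_{\alpha,j}}$.
> 2. Visit the checkpoints in order of sample size. At checkpoint $(n,w)$, bring every state-action pair up to $n$ samples.
> 3. If some deterministic policy is $\varepsilon$-optimal for all models within distance $w$ of $\widehat M_n$, stop and return it.

Because the list of exponents is finite, the algorithm can start a separate doubling schedule at each of them. This avoids the usual $\log\log L$ cost of doubling.

**Theorem 1 (Classification of Horizon Exponents).** *With noisy rewards, every model $M$ satisfies exactly one of the following conditions and has the corresponding horizon exponent $\alpha$.*

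| $\alpha$ | Condition |
|---|---|
| $2$ | $\mathsf g=1$ |
| $4/3$ | $\mathsf g=2$ and $(\mathsf f,\mathsf v)=(1,0)$ |
| $1$ | $\mathsf g=2$ and $(\mathsf f,\mathsf v)\in\{(1,1),(2,0)\}$ |
| $4/5$ | $(\mathsf f,\mathsf v)=(2,1)$, with a sheltered tie |
| $2/3$ | $(\mathsf f,\mathsf v)=(2,1)$ with no sheltered tie, or $(\mathsf f,\mathsf v)=(2,2)$ with a tie |
| $0$ | $(\mathsf f,\mathsf v)=(2,2)$, with no tie |

*Algorithm 1 is $(\varepsilon,\delta)$-PAC, and on each $M$ it uses $O(L^\alpha\log(1/\delta))$ samples in expectation.*

Every exponent occurs with two actions and at most four states. Call a state a *sink of height $m$* if both actions stay there and their rewards are $m$ and $m-1$.

- **Exponent $0$:** a single sink.
- **Exponent $2/3$:** a sink of height $0$, and a state $s$ whose two actions both pay $1$ and move to the sink.
- **Exponent $4/5$:** the preceding MDP together with a second, isolated sink of height $0$.
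- **Exponent $1$:** two sinks of different heights.
- **Exponent $4/3$:** sinks of heights $0,0,1$, and a state whose two actions both move uniformly to the first two sinks. After a regular perturbation, let the two actions enter the first sink with probabilities $p,p'$, and let the first two sinks have best rewards $m_1,m_2$. The frequencies differ by $p-p'$ and the gains by $(p-p')(m_1-m_2)$, so $\mathsf f=1$ and $\mathsf g=2$.
- **Exponent $2$:** a single state with two actions of reward $0$.

*Proof highlights for Theorem 1.* With $n=t^{-2}$ samples, the plausible models differ from $M$ by a regular perturbation of size $t$ and an arbitrary perturbation of size $t^2$.

If $Lt^2$ is small, an unseen transition is unlikely to occur within the horizon. Lemma 9 then shows that the loss is governed by $Lt^{\mathsf g}+L^2t^{2+\mathsf f+\mathsf v}$. This gives the exponents $2$, $4/3$ and $1$.

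If $n\ll L$, unseen transitions can occur many times within the horizon and this expansion fails. Our lower bounds show that a sublinear rate requires constant gain and $\mathsf f=2$. In that case no action can change the probability of ending in a given optimal recurrent class (Lemma 10), and this structure controls the error for arbitrarily large $Lt^2$ (Lemma 11).

The example with exponent $4/5$ shows how the errors multiply. The first sink might return to $s$ with probability $t^2$, so that $s$ is visited about $Lt^2$ times. At each visit, one of the tied actions might reach the isolated sink with probability $t^2$. That sink might be higher or lower by $t$, which is worth $Lt$. The stake is $L^2t^5$, so $n$ must be of order $L^{4/5}$. If the tie is not sheltered, repeated visits to it mix the classes together and remove this effect.

For the lower bounds, Lemma 12 shows that every policy has a nearly affine value along the perturbations we use. A kink in the optimal value then gives two models with no common near-optimal policy. The full proof is in Appendix A. ∎

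For weakly communicating MDPs the criterion simplifies. An *optimal class* is a recurrent class of a deterministic policy, together with the actions used on it, whose average reward is $\rho^\star$.

**Corollary 2 (Weakly Communicating MDPs).** *With noisy rewards, a weakly communicating MDP with more than one optimal class has exponent $2$. If the optimal class is unique, the exponent is $2/3$ when there is a tie and $0$ when there is none.*

So two equally good routes to a unique optimal class cost $L^{2/3}$ samples, although either route would be a correct answer. Exact ties are common in hand-designed environments. For typical parameters only two rates remain.

**Corollary 3 (Typical MDPs).** *Fix the support of every row of $P$. For Lebesgue-almost every $(P,r)$ with these supports, the exponent is $0$ if $\rho^\star$ is constant and $1$ otherwise. This holds for both noisy and known rewards.*

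The classification also applies to exact identification. Let $\mathrm{KL}_{sa}(M\|M')$ be the divergence between the answers to the query $(s,a)$. Following [1], define the characteristic time $T^\star$ by
$$\frac1{T^\star}=\sup_{p}\ \inf_{M':\,\ell_{M'}(\pi^\star)>0}\ \sum_{s,a}p(s,a)\,\mathrm{KL}_{sa}(M\|M'),$$
where $p$ ranges over distributions on $\mathcal S\times\mathcal A$.

**Corollary 4 (Characteristic Time).** *Suppose that rewards are noisy, that $M$ has exponent $\alpha$, and that $\pi^\star$ is the only policy in $\Pi_\rho$ with bias $h^\star$. Then $T^\star=\Theta(L^\alpha)$ if $\alpha>0$, and $T^\star=O(1)$ if $\alpha=0$.*

## 4 Main results for known rewards

Knowing the rewards removes some regular perturbations, so the three orders may increase. At the top of the range the same rates appear.

**Theorem 5 (Horizon Exponents with Known Rewards).** *Suppose rewards are known.*

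1. *If $\mathsf g=1$ or $\mathsf f+\mathsf v=0$, the exponent is $2$.*
2. *If $\mathsf g=2$ and $\mathsf f+\mathsf v=1$, the exponent is $4/3$.*
3. *In all other cases $N=O(L\log(1/\delta))$. If in addition $\rho^\star$ is nonconstant, the exponent is $1$.*

*Algorithm 1 attains all these upper bounds.*

Part 1 identifies exactly the MDPs on which the quadratic rate of [16] is necessary. The examples above with exponents $1$ and $4/3$ keep those exponents. The last example, placed beside a sink of height $1$, has $\mathsf f=\mathsf v=0$ and hence exponent $2$.

Below the linear rate, knowledge of the rewards changes the list.

**Proposition 6 (An Additional Exponent).** *The two-state MDP of Section 3 with exponent $2/3$ has exponent $1/2$ when its rewards are known.*

## 5 Conclusion

We have shown that, with noisy rewards, the sample complexity of a fixed MDP follows one of six power laws in the horizon, selected by its average-reward structure. The quadratic rate occurs exactly when two gain-optimal policies respond differently, at first order, to a regular perturbation. Three questions remain open: the classification of known-reward MDPs with constant gain and at most linear complexity, the sharp dependence of the constants on the instance, and whether a polynomial-time stopping rule attains the same exponents.

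## A Proofs for noisy rewards

Throughout, $M$ and $\varepsilon$ are fixed and $L$ is large. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $M$ and $\varepsilon$ unless stated otherwise. We set $0^0=1$.

Let $\mathcal B(x,y)$ be the set of models $M+X+E$ in which $X$ is regular with $\|X\|\le x$, and $E$ is a perturbation of the kernel with zero row sums and $\|E\|\le y$. Note that $\|Ev\|\le Cy\,\mathrm{sp}(v)$. A subscript $X$ refers to the model $M+X$. The *leak* $E_{sa\to z}$ is the matrix whose row $(s,a)$ is $e_z^\top-P_{sa}$ and whose other rows vanish.

We use two standard identities. For models with the same rewards and kernels $P_1,P_2$,
$$V_2^\pi-V_1^\pi=\gamma G_1^\pi(P_2-P_1)V_2^\pi=\gamma G_2^\pi(P_2-P_1)V_1^\pi.\tag{1}$$
Within one model, with $\mathrm{Adv}^\pi(s,a)=r(s,a)+\gamma P_{sa}V^\pi-V^\pi(s)$,
$$V^{\pi'}-V^\pi=G^{\pi'}\mathrm{Adv}^\pi.\tag{2}$$

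For deterministic $\pi$ and small regular $X$, let $Q=P_{X,\pi}$. Its recurrent classes do not depend on $X$. Its stationary laws and absorption probabilities solve nonsingular linear systems, so $Q^\infty$ is analytic in $X$. Moreover,
$$(I-\gamma Q)^{-1}=LQ^\infty+\big(I-\gamma(Q-Q^\infty)\big)^{-1}(I-Q^\infty).$$
The last term is analytic near $(X,\gamma)=(0,1)$, and at that point it maps $r_\pi$ to $h^\pi$. Hence
$$G_X^\pi=LF_X^\pi+O(1),\qquad V_X^\pi=L\rho_X^\pi+h^\pi+O(\|X\|+1/L).\tag{3}$$
Since $(I-Q+Q^\infty)^{-1}(I-Q)=I-Q^\infty$, we also have
$$\|v-Q^\infty v\|\le C\|v-Qv\|\quad\text{for all }v.\tag{4}$$

### A.1 Technical lemmas

All lemmas in this subsection hold for both noisy and known rewards. The first two reduce the statistical problem to a question about perturbations.

**Lemma 7.** *Algorithm 1 is $(\varepsilon,\delta)$-PAC. Let $\alpha\in\mathcal E$, $\kappa\in(0,1]$ and $t=\kappa L^{-\alpha/2}$. If $\pi^\star$ is $\varepsilon$-optimal throughout $\mathcal B(t,t^2)$, then $\mathbb E_M[\tau]\le C_\kappa L^\alpha\log(1/\delta)$.*

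*Proof.* The binary divergence satisfies $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$. Chernoff's bound and a union bound therefore give, on any model $M'$,
$$\mathbb P_{M'}\big(\mathrm{dist}(\widehat M_n,M')>w\big)\le De^{-nw^2}.$$
Summing over checkpoints, the true model lies in every confidence set with probability at least $1-\delta$. On this event the output is correct.

Suppose $\mathrm{dist}(M,M')\le w\le1$. Then rewards and transition probabilities differ by at most $2w$, and entries of $P'$ outside the support of $P$ are at most $w^2$. Put these entries into $E$, and compensate at one supported entry of each row. This shows that $M'\in\mathcal B((S+2)w,Sw^2)$. So $\pi^\star$ is $\varepsilon$-optimal within distance $2w_0$ of $M$, where $w_0=t/(2S+4)$.

The radii $w_{\alpha,j}$ decrease in $j$. Let $j_0$ be the first index with $w_{\alpha,j_0}\le w_0$. Then $n_{\alpha,j_0}\le C_\kappa L^\alpha\log(1/\delta)$ and $n_{\alpha,j_0}w_0^2\ge1$. The algorithm continues past checkpoint $(\alpha,j_0+i)$ only if the empirical model there is farther than $w_0$ from $M$. This has probability at most $De^{-2^i}$, so
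$$\mathbb E_M[\tau]\le SA\,n_{\alpha,j_0}\Big(1+D\sum_{i\ge0}2^{i+1}e^{-2^i}\Big).$$

Finally, for fixed $\gamma$ values are continuous in the model. Every model thus has a neighborhood with a common $\varepsilon$-optimal deterministic policy, and the same argument shows that the algorithm stops almost surely. ∎

Say that two models *conflict* if no stationary policy is $\varepsilon$-optimal for both.

**Lemma 8.** *Let $\alpha,K>0$ and $t=KL^{-\alpha/2}$. If $\mathcal B(Ct,Ct^2)$ contains two conflicting models for all large $L$, then $N\ge c_KL^\alpha\log(1/\delta)$ for all large $L$.*

*Proof.* Let $M'\in\mathcal B(Ct,Ct^2)$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}_{sa}(M\|M')\le\sum_{z:\,P'_{sa}(z)>0}\frac{(P_{sa}(z)-P'_{sa}(z))^2}{P'_{sa}(z)}+\tfrac12\|r-r'\|^2=O(t^2).$$
Indeed, on the support of $P_{sa}$ the denominators are bounded below, and off it each term equals $P'_{sa}(z)=O(t^2)$.

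For any event $\mathcal G$ determined at stopping, the chain rule and data processing give, as in [7, Lemma 1],
$$\mathbb E_M[\tau]\max_{s,a}\mathrm{KL}_{sa}(M\|M')\ge\mathrm{kl}\big(\mathbb P_M(\mathcal G),\mathbb P_{M'}(\mathcal G)\big).$$
The events that the output is $\varepsilon$-optimal for each of the two conflicting models are disjoint. One of them has probability at most $1/2$ under $M$, and at least $1-\delta$ under its own model. The claim follows from $\mathrm{kl}(\frac12,1-\delta)\ge c\log(1/\delta)$ for $\delta\le1/4$. ∎

The next lemma covers perturbations that rarely occur within the horizon.

**Lemma 9.** *Let $M'=M+X+E\in\mathcal B(x,y)$, where $x+1/L+Ly\le c$. Put $\Lambda=Lx^{\mathsf g}+L^2yx^{\mathsf f+\mathsf v}$. Every deterministic optimal policy of $M'$ lies in $\Pi_\rho$. For $\pi\in\Pi_\rho$,*
$$\begin{aligned}V^\pi_{M'}-V^{\pi^\star}_{M'}={}&L(\rho_X^\pi-\rho_X^{\pi^\star})+L^2(F_X^\pi-F_X^{\pi^\star})E\rho_X^{\pi^\star}+h^\pi-h^\star\\&+O\big(x+1/L+Ly(1+\Lambda)\big),\end{aligned}\tag{5}$$
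*and the first two terms are $O(\Lambda)$. Consequently*
$$\ell_{M'}(\pi^\star)\le C(x+1/L+Ly+\Lambda).\tag{6}$$

*Proof.* By (1), every deterministic $\pi$ satisfies
$$\|V^\pi_{M'}-V_X^\pi\|\le CLy\,\mathrm{sp}(V^\pi_{M'}).\tag{7}$$
With (3), this gives $V^\pi_{M'}/L=\rho^\pi+O(x+1/L+Ly)$. A policy outside $\Pi_\rho$ is therefore worse than $\pi^\star$ at some state of $M'$.

Write $V=V^{\pi^\star}_{M'}$. By (3), $\mathrm{sp}(V_X^{\pi^\star})=O(1+Lx^{\mathsf v})$. Since $Ly$ is small, (7) gives the same bound for $\mathrm{sp}(V)$. Using (7) again,
$$V=L\rho_X^{\pi^\star}+O(1+L^2yx^{\mathsf v}).$$

For $\pi\in\Pi_\rho$ let $W=V^\pi_{M'}-V$. Subtracting two instances of (1),
$$W=(V_X^\pi-V_X^{\pi^\star})+\gamma(G_X^\pi-G_X^{\pi^\star})EV+\gamma G_X^\pi EW.$$
The first term is $L(\rho_X^\pi-\rho_X^{\pi^\star})+h^\pi-h^\star+O(x+1/L)$. The second is
$$L(F_X^\pi-F_X^{\pi^\star})EV+O(Ly)=L^2(F_X^\pi-F_X^{\pi^\star})E\rho_X^{\pi^\star}+O\big(Ly(1+\Lambda)\big).$$
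The third is $O(Ly\|W\|)$. The two leading terms are $O(\Lambda)$ by the definitions of the orders. Hence $\|W\|=O(1+\Lambda)$, which proves (5). Finally, (6) follows from $h^\pi\le h^\star$. ∎

For sublinear rates we need more structure. Call a deterministic policy *conserving* if it uses only actions with $\Delta=0$. Let $q_i(s)$ be the probability that $\pi^\star$, started at $s$, is absorbed in $\mathcal R_i$.

**Lemma 10.** *Suppose $\rho^\star$ is constant and $\mathsf f\ge1$.*

1. *All conserving policies have the same limiting matrix, and every tie is transient under them.*
2. *For conserving $\pi$ and every pair $(s,b)$, we have $\big((P_X)_{sb}-e_s^\top\big)P^\infty_{X,\pi}=O(\|X\|^{\mathsf f})$.*
3. *For all $s,b,i$ we have $P_{sb}q_i=q_i(s)$. In particular, the sets $\{q_i=0\}$ and $\{q_i=1\}$ are closed under all actions.*

*Proof.* A conserving $\pi$ satisfies $r_\pi=\rho^\star+(I-P_\pi)h^\star$, so $\pi\in\Pi_\rho$ and $F^\pi=F^{\pi^\star}$. It thus has the same limiting matrix as $\pi^\star$ and the same actions at recurrent states. This proves part 1.

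For part 2, let $\pi'$ be $\pi$ with its action at $s$ replaced by $b$. If $s$ is recurrent under $\pi'$, then every successor $z$ of $(s,b)$ reaches $s$ almost surely under $\pi'$, and hence under $\pi$. This remains true in $M+X$. Rows $z$ and $s$ of $P^\infty_{X,\pi}$ then agree, so the expression is zero.

Otherwise every recurrent class of $\pi'$ avoids $s$ and is a recurrent class of $\pi$. Since the gain is constant, $\pi'\in\Pi_\rho$. The claim follows from $((P_X)_{sb}-e_s^\top)P^\infty_{X,\pi'}=0$ and $P^\infty_{X,\pi}-P^\infty_{X,\pi'}=O(\|X\|^{\mathsf f})$.

Part 3 is part 2 at $X=0$, summed over $\mathcal R_i$. ∎

The following bound allows $Ly$ to be arbitrarily large.

**Lemma 11.** *Suppose $\rho^\star$ is constant and $\mathsf f=2$. Let $M'\in\mathcal B(x,y)$, where $x^2\le y$ and $\omega:=x+y+1/L\le c$. Assume that $k=1$ or $\omega(1+Ly)\le c$.*

1. *Some conserving policy is optimal for $M'$. In particular, $\pi^\star$ is optimal if there is no tie.*
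2. *Every conserving policy has loss at most $C\omega(1+Ly)^2$ in $M'$.*
3. *If there is no sheltered tie, this improves to $C\omega(1+Ly)$.*

*Proof.* Write $M'=(P',r')=M+X+E$. For a conserving $\pi$, put $u=V^\pi_{M'}-L\rho^\star-h^\star$. Its advantage function in $M'$ is
$$\mathrm{Adv}^\pi(s,b)=-\Delta(s,b)+\xi(s,b)+\gamma P'_{sb}u-u(s),\tag{8}$$
where $\xi=r'-r+(\gamma P'-P)h^\star=O(\omega)$. Taking $b=\pi(s)$ gives $u=\xi_\pi+\gamma P'_\pi u$, so $\|u\|=O(L\omega)$.

Let $\beta=\omega+y\,\mathrm{sp}(u)$. Then $\gamma P'u=P_Xu+O(\beta)$, so $u-P_{X,\pi}u=O(\beta)$. By (4),
$$u=P^\infty_{X,\pi}u+O(\beta).\tag{9}$$
Substitute (9) into (8). The row vector in Lemma 10(2) sums to zero and is $O(x^2)=O(y)$, so its product with $u$ is $O(\beta)$. Therefore
$$\mathrm{Adv}^\pi(s,b)=-\Delta(s,b)+O(\beta).\tag{10}$$

Always $\beta=O(\omega(1+Ly))$. If $k=1$, then $P^\infty_{X,\pi}u$ is constant, so (9) gives $\mathrm{sp}(u)=O(\omega)$ and $\beta=O(\omega)$. Under either assumption, every action with $\Delta>0$ has negative advantage against every conserving policy. A policy that is optimal for $M'$ restricted to the actions with $\Delta=0$ therefore has no positive advantage in $M'$. This proves part 1.

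Any conserving policy can be turned into that optimal policy by at most $S$ switches at ties, each preserving the conserving property. It suffices to bound the effect of one switch from $\pi$ to $\pi'$, say to action $b$ at $s$. Let $\mu=G^{\pi'}_{M'}(\,\cdot\,;s,b)$. Let $T\ge0$ be the hitting time of $s$ in $M'$, which has the same law under $\pi$ and $\pi'$. Then $\mu(z)=\mathbb E_z[\gamma^T]\mu(s)$. By (2) and (10),
$$\|V^{\pi'}_{M'}-V^\pi_{M'}\|\le C\mu(s)\big(\omega+y\,\mathrm{sp}(u)\big).\tag{11}$$

Since $s$ is transient, (3) shows that $\mu_X=G_X^{\pi'}(\,\cdot\,;s,b)$ is $O(1)$. Apply (1) with the indicator of $(s,b)$ as reward to get
$$\mu=\mu_X+\gamma G^{\pi'}_{M'}E\mu_X=O(1+Ly).$$
With (11), this proves part 2.

For part 3 it remains to show that $\mu(s)\,\mathrm{sp}(u)=O(L\omega)$ when $s$ is not sheltered. Let $\psi=\mu(s)\mathbf 1-\mu$, so that $\psi\ge0$ and $\psi(s)=0$. From $\mu=e_s+\gamma P'_{\pi'}\mu$ and $\|\mu\|\le L$ we get $\psi-P'_{\pi'}\psi=O(1)$. Replacing $P'$ by $P$ and using (4),
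$$\psi=P^\infty_{\pi'}\psi+O(1+\omega\|\psi\|).$$
Row $s$ of $P^\infty_{\pi'}$ is positive at every recurrent state, and all rows are supported on the recurrent states. Hence
$$\|P^\infty_{\pi'}\psi\|\le C\,(P^\infty_{\pi'}\psi)(s)=O(1+\omega\|\psi\|).$$
As $\omega$ is small, $\|\psi\|=O(1)$. Equivalently, $1-\mathbb E_z[\gamma^T]\le C/\mu(s)$ for all $z$. Finally, stopping the recursion for $u$ at time $T$ gives
$$|u(z)-u(s)|=\Big|\,\mathbb E_z\sum_{n<T}\gamma^n\xi_\pi(S_n)-\big(1-\mathbb E_z[\gamma^T]\big)u(s)\Big|\le CL\omega\big(1-\mathbb E_z[\gamma^T]\big).$$
Thus $\mu(s)\,\mathrm{sp}(u)=O(L\omega)$, as required. ∎

Our last lemma produces conflicting models.

**Lemma 12.** *Let $M_0=(P_0,r_0)$ and $M_\pm=M_0\pm(\dot P,\dot r)$ be models with $\|r_0-r\|\le1$. Suppose $|\dot P|\le\theta(P_0+1/L)$ entrywise and $\|\dot r\|\le\theta$, where $\theta\le c$. Put $\eta=0$ if $\dot P=0$, and $\eta=CL\theta^2$ otherwise. If some policy $\sigma$ satisfies*
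$$\ell_{M_+}(\sigma)>2\ell_{M_0}(\sigma)+2\eta+2\varepsilon,\tag{12}$$
*then $M_+$ and $M_-$ conflict.*

*Proof.* We first show that every stationary policy $\pi$ satisfies
$$\|V^\pi_{M_+}+V^\pi_{M_-}-2V^\pi_{M_0}\|\le\eta.\tag{13}$$
If $\dot P=0$, this is linearity in the rewards.

Otherwise we use the matrix-forest theorem [6]. Consider a digraph on $\mathcal S$ with nonnegative edge weights $w_{ij}$ for $i\ne j$. Let $\mathcal L$ have off-diagonal entries $-w_{ij}$ and zero row sums. A forest $J$ is an acyclic edge set with at most one edge leaving each vertex, and $w(J)$ is the product of its edge weights. The theorem states that $(I+\mathcal L)^{-1}(i,j)$ is the proportion of the total forest weight carried by forests in which the path from $i$ ends at $j$.

Since $I-\gamma P_\pi=L^{-1}(I+\gamma L(I-P_\pi))$, in any model we obtain
$$V^\pi(s)=L\,\frac{\sum_Jw(J)\,r_\pi(\mathrm{root}_J(s))}{\sum_Jw(J)},\qquad w_{ij}=\gamma LP_\pi(i,j).$$

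Along $M_0+\zeta(\dot P,\dot r)$, each edge weight is affine in $\zeta$. Its slope is at most $\theta(w_{ij}+1)$ in absolute value, where $w_{ij}$ is the weight at $\zeta=0$. Every subset of a forest is a forest. On expanding the products, the coefficients of $\zeta^j$ in the numerator and denominator are therefore at most $C\theta^j$ times the denominator at $\zeta=0$.

So $V^\pi(s)/L$ is a ratio of polynomials in $\theta\zeta$ of degree at most $S$, with bounded coefficients and with constant term $1$ in the denominator. Its second derivative in $\zeta$ is $O(\theta^2)$ on $[-1,1]$, uniformly in $\pi$ and $L$. This proves (13).

Now work at a state attaining $\ell_{M_+}(\sigma)$. For any $\pi$, applying (13) to $\sigma$ and to $\pi$ gives
$$\begin{aligned}V^\star_{M_+}+V^\star_{M_-}&\ge\ell_{M_+}(\sigma)+2V^\sigma_{M_0}-\eta\\&\ge\ell_{M_+}(\sigma)-2\ell_{M_0}(\sigma)-2\eta+V^\pi_{M_+}+V^\pi_{M_-}.\end{aligned}$$
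By (12), $\ell_{M_+}(\pi)+\ell_{M_-}(\pi)>2\varepsilon$. ∎

### A.2 Proof of Theorem 1 (Upper Bounds)

We first check that the cases are exhaustive. If $\mathsf f=0$, perturbing one reward shows that $\mathsf g=1$. If the gain is constant and $k\ge2$, raising the rewards on one class shows that $\mathsf v=1$. Thus $\mathsf v=2$ exactly when $k=1$. If $k=1$ and $\mathsf f\ge1$, all policies in $\Pi_\rho$ share one recurrent class and its actions, so $\mathsf f=2$. Hence $\mathsf g=2$ leaves only the five pairs $(\mathsf f,\mathsf v)$ in the table. The cases are disjoint because $\mathsf f=2$ implies $\mathsf g=2$.

Let $t=\kappa L^{-\alpha/2}$ with $\kappa$ small. For large $L$, the hypotheses of the lemmas listed below hold with $(x,y)=(t,t^2)$. They bound the loss of $\pi^\star$ on $\mathcal B(t,t^2)$ as follows.

| $\alpha$ | Hypothesis used | Lemma | Loss, up to $o(1)$ |
|---|---|---|---|
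| $2$ | none | 9 | $C(Lt+L^2t^2)$ |
| $4/3$ | $\mathsf g=2$, $\mathsf f+\mathsf v\ge1$ | 9 | $CL^2t^3$ |
| $1$ | $\mathsf g=2$, $\mathsf f+\mathsf v\ge2$ | 9 | $C(Lt^2+L^2t^4)$ |
| $4/5$ | $\mathsf f=2$, $\mathsf v\ge1$ | 11(2) | $CL^2t^5$ |
| $2/3$ | $\mathsf f=2$, $\mathsf v\ge1$, no sheltered tie | 11(3) | $CLt^3$ |
| $0$ | $\mathsf f=2$, $k=1$, no tie | 11(1) | $0$ |

Each entry is at most $C\kappa$. Choose $\kappa$ so that this is below $\varepsilon$, and apply Lemma 7. ∎

### A.3 Proof of Theorem 1 (Lower Bounds)

In each case we set $t=KL^{-\alpha/2}$ and find two conflicting models in $\mathcal B(Ct,Ct^2)$, which suffices by Lemma 8. We fix $K$ large and then let $L\to\infty$. Constants $c,C$ do not depend on $K$.

Except in Case 3, we specify $M_0$ and a direction $Y$, put $M_\pm=M_0\pm Y$, and verify (12) for $\sigma=\pi^\star$.

**Case 1: $\mathsf g=1$, with $\alpha=2$.** Choose $\pi\in\Pi_\rho$, a state $s$ and a regular $X$ such that $(\rho^\pi_{tX}-\rho^{\pi^\star}_{tX})(s)\ge ct$ for small $t>0$. Take $M_0=M$ and $Y=tX$. Then $\ell_{M_0}(\pi^\star)=0$ and $\eta=O(Lt^2)=o(1)$. By (3), $\ell_{M_+}(\pi^\star)\ge cK-C$.

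**Case 2: $\mathsf g=2$ and $\mathsf f+\mathsf v=1$, with $\alpha=4/3$.** Consider
$$\phi(X)=(F_X^\pi-F_X^{\pi^\star})(s;s',a)\cdot\big(\rho_X^{\pi^\star}(z)-P_{s'a}\rho_X^{\pi^\star}\big).$$
Choose $\pi\in\Pi_\rho$ and $s,s',a$ so that the first factor has order $\mathsf f$. The second factor has order at least $\mathsf v$ for every $z$. Its differences over $z$ are the functions defining $\mathsf v$, so we can choose $z$ for which it has order exactly $\mathsf v$. Then $\phi$ has order $1$, and $\phi(tX)\ge ct$ for some regular $X$ and all small $t>0$.

Take $M_0=M+t^2E_{s'a\to z}$ and $Y=tX$. Here $Lt^2\to0$, so $\eta=o(1)$. Applying (6) with $x=0$ gives $\ell_{M_0}(\pi^\star)=o(1)$. By (5),
$$\ell_{M_+}(\pi^\star)\ge L^2t^2\phi(tX)-C\ge cK^3-C.$$

**Case 3: $(\mathsf f,\mathsf v)=(2,0)$, with $\alpha=1$.** Let $\underline\rho<\overline\rho$ be the extreme values of $\rho^\star$, and let $U=\{\rho^\star=\underline\rho\}$. Since $P_{sa}\rho^\star\le\rho^\star(s)$, the set $U$ is closed under all actions. It follows that $\Delta\ge0$ on $U\times\mathcal A$.

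Let $\pi'$ be a deterministic policy that differs from $\pi^\star$ at every state of $U$ and agrees with it elsewhere. Let $R\subseteq U$ be a recurrent class of $\pi'$. If $\Delta(s,\pi'(s))=0$ throughout $R$, then using $\pi'$ on $R$ and $\pi^\star$ elsewhere gives a gain-optimal policy whose frequencies differ from those of $\pi^\star$. This contradicts $\mathsf f\ge1$. So $\Delta(s,b)>0$ for some $s\in R$ and $b=\pi'(s)$.

Pick a state $z$ that is recurrent under $\pi^\star$ and has gain $\overline\rho$. Its class is disjoint from $U$. Let $M'=M+t^2E_{sb\to z}$. In $M'$, the policy $\pi'$ reaches $z$ from $s$ in expected time $O(t^{-2})$, and its value at $z$ is $L\overline\rho+O(1)$. Therefore
$$V^\star_{M'}(s)\ge L\overline\rho-CL/K^2-C.$$

Now let $\pi$ be any stationary policy that is $\varepsilon$-optimal for $M$. Telescoping the definition of $\Delta$ along a trajectory in $U$ gives
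$$V^\pi_M(s)=L\underline\rho-(G_M^\pi\Delta)(s)+O(1).$$
As $V^\star_M(s)=L\underline\rho+O(1)$, it follows that $G_M^\pi(s;s,b)=O(1)$. By (1), $V^\pi_{M'}(s)\le L\underline\rho+C(1+K^2)$. For large $K$, the loss of $\pi$ in $M'$ is thus at least $cL$. So $M$ and $M'$ conflict.

In the remaining cases $Y$ changes only rewards, so $\eta=0$.

**Case 4: $\mathsf g=2$ and $(\mathsf f,\mathsf v)=(1,1)$, with $\alpha=1$.** Choose $\pi\in\Pi_\rho$, an entry $(s;s',a)$, and a regular $X$ along which that entry of $F^\pi-F^{\pi^\star}$ has positive derivative. Let $M_0=M+L^{-1/2}X$. By Lemma 9, both $\ell_{M_0}(\pi^\star)$ and $\|V^\pi_{M_0}-V^{\pi^\star}_{M_0}\|$ are $O(1)$. By (3),
$$(G^\pi_{M_0}-G^{\pi^\star}_{M_0})(s;s',a)\ge c\sqrt L.$$
Let $Y$ add $t$ to $r(s',a)$. Then $\ell_{M_+}(\pi^\star)\ge cK-C$.

**Case 5: $(\mathsf f,\mathsf v)=(2,1)$ with a sheltered tie, and $\alpha=4/5$.** Let $s$ be a tie with $q_j(s)=0$. Let $\pi$ be conserving with $b=\pi(s)\ne\pi^\star(s)$. The set $U=\{q_j=0\}$ is closed under all actions by Lemma 10. Pick $z\in\mathcal R_j$ and let
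$$M_0=M+t^2E_{sb\to z}+t^2\sum_{s'\in U,\ a\in\mathcal A}E_{s'a\to s}.$$
Let $Y$ add $t$ to all rewards at states of $\mathcal R_j$. Since $M_0\in\mathcal B(0,2t^2)$, Lemma 11(2) shows that $\pi$ and $\pi^\star$ both have loss $O(L^2t^6)=o(1)$ in $M_0$.

Starting from $s$ in $M_0$, the policy $\pi^\star$ never leaves $U$, so it gains nothing from $Y$. The policy $\pi$ stays in $U\cup\mathcal R_j$. From any state of $U$ it enters $\mathcal R_j$ within two steps with probability at least $t^4$, and then remains there. Since $Lt^4\to0$, for $L\le n\le2L$ we have
$$\mathbb P(S_n\in\mathcal R_j)\ge1-(1-t^4)^{\lfloor n/2\rfloor}\ge cLt^4.$$
The discounted time that $\pi$ spends in $\mathcal R_j$ is therefore at least $cL^2t^4$. Hence $\ell_{M_+}(\pi^\star)\ge cL^2t^5-o(1)=cK^5-o(1)$.

**Case 6: the two conditions for $\alpha=2/3$.** Neither condition allows a sheltered tie. We will take $M_0\in\mathcal B(0,t^2)$, so by Lemma 11(3) every conserving policy has loss $O(Lt^4)=o(1)$ in $M_0$.

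If $k\ge2$, choose $s\in\mathcal R_1$, $b\ne\pi^\star(s)$ and $z\in\mathcal R_2$. Let $M_0=M+t^2E_{sb\to z}$, and let $Y$ add $t$ to all rewards at states of $\mathcal R_2$. The policy $\pi^\star$ does not use the altered row, so
$$V^{\pi^\star}_{M_+}=L\rho^\star+Ltq_2+O(1).$$
By Lemma 10, $P_{sb}q_2=q_2(s)=0$. The advantage of $(s,b)$ against $\pi^\star$ in $M_+$ is therefore $\gamma Lt^3+O(1)$. Hence $\ell_{M_+}(\pi^\star)\ge\gamma K^3-C$.

If $k=1$, let $s$ be a tie and let $\pi$ be conserving with $b=\pi(s)\ne\pi^\star(s)$. Let $M_0=M+t^2\sum_{s',a}E_{s'a\to s}$, and let $Y$ add $t$ to $r(s,b)$. In $M_0$ every step leads to $s$ with probability at least $t^2$, so $G^\pi_{M_0}(s;s,b)\ge Lt^2$. The value of $\pi^\star$ is unaffected by $Y$. Hence $\ell_{M_+}(\pi^\star)\ge Lt^3-o(1)=K^3-o(1)$.

In each case a sufficiently large $K$ gives a conflict. ∎

### A.4 Proofs of Corollaries 2, 3 and 4

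*Proof of Corollary 2.* The optimal gain is constant. Every recurrent class of a policy in $\Pi_\rho$ is an optimal class. Conversely, each optimal class belongs to a policy in $\Pi_\rho$, namely the one that uses its actions on its states and $\pi^\star$ elsewhere. If the optimal class is unique, then $(\mathsf f,\mathsf v)=(2,2)$.

If $\mathsf f\ge1$, the optimal classes are exactly those of $\pi^\star$. By Lemma 10, the sets $\{q_i=1\}$ are disjoint, nonempty and closed under all actions. A weakly communicating MDP cannot have two such sets, so $k=1$. Two optimal classes therefore force $\mathsf f=0$, and hence $\mathsf g=1$. Now apply Theorem 1. ∎

*Proof of Corollary 3.* For deterministic $\pi,\pi'$, states $s,s'$ and actions $b\ne\pi(s)$, consider the rational functions
$$\rho^\pi(s)-\rho^{\pi'}(s')\qquad\text{and}\qquad\rho^\pi(s)+h^\pi(s)-r(s,b)-P_{sb}h^\pi$$
of $(P,r)$. Discard the zero sets of those that are not identically zero. This removes a null set.

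A function of the second kind has coefficient $-1$ on $r(s,b)$, so no remaining model has a tie. At a remaining model, any equality $\rho^\pi(s)=\rho^{\pi'}(s')$ holds identically in $(P,r)$. It follows that $F^\pi(s;\cdot)=F^{\pi'}(s';\cdot)$ identically. Hence $\mathsf f=2$, and constant gain implies $k=1$.

For constant gain, the last row of the table in Section A.2 gives exponent $0$. For nonconstant gain, its third row and Case 3 give exponent $1$. These arguments hold in both reward models. ∎

*Proof of Corollary 4.* We claim that $\pi^\star$ is exactly optimal on $\mathcal B(t,t^2)$ for $t=\kappa L^{-\alpha/2}$ and small $\kappa$.

If $\alpha\ge1$, every other $\pi\in\Pi_\rho$ has $h^\pi(s)<h^\star(s)$ at some state. The remaining terms of (5) are $O(\kappa)+o(1)$, so Lemma 9 proves the claim. If $\alpha<1$, Lemma 10 shows that every conserving $\pi$ has $h^\pi=h^\star-P_\pi^\infty h^\star=h^\star$. So there is no tie, and Lemma 11(1) proves the claim.

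As in the proof of Lemma 7, every alternative $M'$ then has $\mathrm{dist}(M,M')\ge ct$. Since $\max_{s,a}\mathrm{KL}_{sa}(M\|M')\ge\mathrm{dist}(M,M')^2$, the uniform $p$ gives $T^\star=O(L^\alpha)$.

If $\alpha>0$, the policy $\pi^\star$ fails to be optimal in one of the two conflicting models of Section A.3. All divergences from $M$ to that model are $O(L^{-\alpha})$, so $T^\star\ge cL^\alpha$. ∎

## B Proofs for known rewards

### B.1 Proof of Theorem 5

The upper bounds are the first three rows of the table in Section A.2. Cases 1–3 of Section A.3 use only regular perturbations and leaks, so they remain valid with known rewards. They give every lower bound in the theorem except the one for $\mathsf f=\mathsf v=0$.

For that case, let $t=K/L$, $E_0=\sum_{s,a,z}E_{sa\to z}$ and $M_0=M+t^2E_0$. Let $\sigma$ be a deterministic optimal policy of $M_0$. By Lemma 9, $\sigma\in\Pi_\rho$. It may depend on $L$, but there are finitely many choices, so the constants below are uniform.

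Since $\mathsf f=0$, there are $\pi\in\Pi_\rho$ and $s$ such that the row $\nu=(F^\pi-F^\sigma)(s;\cdot)$ is nonzero. Both policies have gain $\rho^\star$, so
$$\nu\mathbf 1=0\qquad\text{and}\qquad\nu P\rho^\star=0.$$

We claim that some leak $E_1=E_{s'a\to z}$ satisfies
$$\nu E_1\rho^\star=\nu(s',a)\big(\rho^\star(z)-P_{s'a}\rho^\star\big)>0.$$
Otherwise $P_{s'a}\rho^\star=\max\rho^\star$ wherever $\nu>0$, and $P_{s'a}\rho^\star=\min\rho^\star$ wherever $\nu<0$. Since $\rho^\star$ is nonconstant, this would give $\nu P\rho^\star>0$, a contradiction.

Take $M_+=M+t^2E_1$ and $M_-=M+t^2(2E_0-E_1)$. These are models with midpoint $M_0$. Lemma 12 applies with $\theta=O(Lt^2)$, so $\eta=O(L^3t^4)=o(1)$. Subtracting (5) for $\sigma$ from (5) for $\pi$ gives
$$\ell_{M_+}(\sigma)\ge L^2t^2\,\nu E_1\rho^\star-C\ge cK^2-C.$$
As $\ell_{M_0}(\sigma)=0$, the two models conflict for large $K$. Lemma 8 completes the proof. ∎

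### B.2 Proof of Proposition 6

Call the sink $z$ and the other state $s$. Transitions are deterministic and rewards are known, so the only regular perturbation is $0$. Thus $\mathcal B(t,t^2)=\mathcal B(0,t^2)$. Here $\mathsf f=2$ and $k=1$, so Lemma 11(3) bounds the loss of $\pi^\star$ on this set by
$$C(t^2+1/L)(1+Lt^2).$$
For $t=\kappa L^{-1/4}$ this is $C\kappa^4+o(1)$. Lemma 7 holds for any finite set $\mathcal E$, and adding $1/2$ to $\mathcal E$ gives the upper bound.

For the lower bound let $t=KL^{-1/4}$. For each action $b$, define
$$M_b=M+t^2E_{sb\to s}+t^2\sum_aE_{za\to s}.$$
Consider the policy that plays $b$ at $s$ and the better action at $z$. Its two transition rows in $M_b$ are equal, so its values at $s$ and $z$ differ by exactly $1$. The other action has advantage $-\gamma t^2$ at $s$ and $-1$ at $z$. This policy is therefore optimal for $M_b$.

Under any stationary $\pi$, the discounted visit counts $n_s,n_z$ satisfy $n_s+n_z=L$ and $n_s\ge\gamma t^2n_z$. Hence $n_s\ge\gamma Lt^2/2$. Some action $b$ has $\pi(b\mid s)\le1/2$, and then (2) gives
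$$\ell_{M_b}(\pi)\ge\tfrac12\gamma t^2n_s\ge\gamma^2K^4/4.$$
The two models $M_b$ conflict for large $K$, and Lemma 8 gives the matching lower bound. ∎
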